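\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,upgreek}
\usepackage[margin=2.6cm]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Db}{\overline{\mathcal{D}}}
\newcommand{\Hb}{\overline{\mathcal{H}}}
\newcommand{\Lb}{\overline{\mathcal{L}}}
\newcommand{\yb}{{\bar y}}
\newcommand{\ph}{{\widehat\pi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{A short proof of a corrected verification theorem for equilibrium investment under dynamic preference uncertainty}
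\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
We revisit the verification theorem of De Gennaro Aquino, Desmettre, Havrylenko and Steffensen for an investor who aggregates certainty equivalents over the terminal value of a diffusion with a positive, smooth transition density. Our proof consists of one martingale computation, the chain rule and Fatou's lemma. It needs neither the conditioned state equations nor a recursion for the reward. The theorem requires a correction, because its original proof makes two passages to the limit that the printed hypotheses do not justify. We add one condition for each: square integrability up to the horizon along the candidate strategy, and a one-sided domination in the preference state. Under these conditions we obtain all four conclusions, with weaker forms of the other hypotheses. Two counterexamples to the printed statement show that neither condition can be deleted; in the one concerning domination, mean risk aversion is infinite. Finally, we check the conditions for bounded strategies in a CRRA model with perfect correlation.
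\end{abstract}

\section{Introduction}

In time-inconsistent portfolio choice, candidate strategies are usually found by solving an extended Hamilton--Jacobi--Bellman system (eHJB). A verification theorem then certifies that a brief deviation from the candidate gains nothing to first order. \citet{DDHS}, henceforth DDHS, give such a theorem (their Theorem 3.5) for an investor whose risk aversion depends on the terminal value of a diffusion correlated with the stock.

Their proof first derives the state equations conditional on that terminal value, from the theory of conditioned diffusions and Girsanov's theorem. It then sets up a recursion for the reward, splits the effect of a deviation into three increments, and computes three limits.

Our first contribution is a shorter argument. Multiplication by the transition density turns the conditional generator into the unconditional one, so It\^o's formula is needed only once, under the original measure. It identifies the auxiliary functions and eliminates the value function from the eHJB before any deviation is considered. The effect of a deviation is then the integral of a single difference quotient.

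Our second contribution concerns the hypotheses. We do not prove the theorem exactly as printed, because in that form it is false. Its integrability assumption is local in time and pointwise in the preference state. The original proof, however, uses it up to the horizon, and to exchange a limit with the integral over preference states. We record these two uses as conditions (C5) and (C6). Proposition~\ref{prop:counter} shows that neither can be deleted, even when every printed hypothesis holds. Section~\ref{sec:relation} compares the two statements in full.

\paragraph{Related literature.}
The equilibrium framework is that of \citet{BKM17}. Aggregated certainty equivalents under a static random risk aversion are treated by \citet{DS23}, and recently by \citet{LWZ26}, whose verification theorem assumes square integrability over the whole horizon. The argument closest to ours is that of \citet[Theorem 3.4]{CGL}, for a finite-state Markov chain independent of the Brownian motion. They differentiate the certainty equivalents directly, with no separate value function, and that step of our proof is the same as theirs. In their setting conditioning leaves the Brownian motion unchanged and the aggregate is a finite sum, so their result does not cover the present one. The cancellation of the value function also appears in DDHS (Corollary 3.6), as a consequence of their theorem. Conjugating a generator by a density is the $h$-transform of \citet{Doob57}. In comparing hypotheses we use the path-switching argument of \citet{KM59}, and a null solution of the heat equation constructed as in \citet{CK94}.

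\paragraph{Structure of the paper.}
Section~\ref{sec:problem} recalls the model. Section~\ref{sec:derivation} states the theorem and relates it to the printed version. Section~\ref{sec:application} treats an example, and Section~\ref{sec:conclusion} concludes. The whole proof of the theorem is in Appendices~\ref{app:lemma} and~\ref{app:theorem}. The other appendices deal with the example and with the printed hypotheses.

\section{Problem formulation}\label{sec:problem}

Let $B^1,B^2$ be independent Brownian motions, $\X=(0,\infty)$, and $\Y$ an open interval. Under a feedback law $\pi:[0,T]\times\X\times\Y\to\R$, wealth and the preference factor follow
\begin{equation}\label{eq:sde}
\begin{aligned}
dX^\pi_s&=X^\pi_s\big(r+\pi(Z^\pi_s)(\mu_S-r)\big)\,ds
+X^\pi_s\pi(Z^\pi_s)\sigma_S\big(\rho\,dB^1_s+\sqrt{1-\rho^2}\,dB^2_s\big),\\
dY_s&=\mu_Y(s,Y_s)\,ds+\sigma_Y(s,Y_s)\,dB^1_s,
\end{aligned}
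\end{equation}
where $Z^\pi_s:=(s,X^\pi_s,Y_s)$. Here $\sigma_S>0$, $|\rho|\le1$, the functions $\mu_Y,\sigma_Y$ are continuous, and $\sigma_Y$ does not vanish. Throughout, $z=(t,x,y)$ is an initial point with $t<T$. We write $\PP_z$ for the corresponding law, $\nu_z$ for the distribution of $Y_T$ under $\PP_z$, and $\PP^\yb_z$ for $\PP_z$ conditioned on $Y_T=\yb$.

Each state $\yb\in\Y$ carries a strictly concave $C^2$ utility $u^\yb=u^{\gamma(\yb)}$ on $\X$ with positive derivative. Given an increasing $C^2$ aggregator $v$, put $\varphi^\yb:=v\circ(u^\yb)^{-1}$. The reward is
\begin{equation}\label{eq:J}
J^\pi(z):=\int_\Y\varphi^\yb\Big(\E^\yb_z\big[u^\yb(X^\pi_T)\big]\Big)\,\nu_z(d\yb).
\end{equation}

\begin{definition}[Admissible control law]
A law $\pi$ is admissible if it is continuous and, from every initial point, \eqref{eq:sde} has a unique strong solution in $\X\times\Y$ and $J^\pi$ is finite.
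\end{definition}

We fix a set $\A$ of admissible laws. DDHS take the set of all of them.

\begin{definition}[Equilibrium control law]\label{def:eq}
Let $\ph\in\A$. Given $z$ and $\pi\in\A$, let $\pi_\delta$ equal $\pi$ on $[t,t+\delta)$ and $\ph$ afterwards. Then $\ph$ is an equilibrium if, for all $z$ and $\pi\in\A$,
\[
\limsup_{\delta\downarrow0}\frac{J^{\pi_\delta}(z)-J^\ph(z)}{\delta}\le0 .
\]
As in DDHS, this presupposes that $J^{\pi_\delta}(z)$ is defined for small $\delta$.
\end{definition}

\section{Derivation of equilibrium controls}\label{sec:derivation}

\subsection{Preliminary definitions and conditional measures}

The eHJB involves the logarithmic derivative of the transition density of $Y$, and a conditional law for every $\yb$. We spell out the usual conventions behind these objects, which DDHS leave implicit. We have $\nu_z(d\yb)=p^\yb(t,y)\,d\yb$, where $p$ is positive and jointly continuous for $t<T$, and each $p^\yb$ is a $C^{1,2}$ solution of Kolmogorov's backward equation. The conditional laws are the versions given by Bayes' formula,
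\begin{equation}\label{eq:bayes}
\frac{d\PP^\yb_z}{d\PP_z}\bigg|_{\F_s}=L_s:=\frac{p^\yb(s,Y_s)}{p^\yb(t,y)},\qquad t\le s<T .
\end{equation}
They inherit the Markov property, because $L_{s'}/L_s$ depends only on $(Y_s,Y_{s'})$. For almost every $\yb$, path continuity gives $Z^\pi_s\to Z^\pi_T=(T,X^\pi_T,\yb)$ as $s\uparrow T$, $\PP^\yb_z$-a.s. Along the candidate law $\ph$ we take this to hold for every $\yb$, as DDHS do.

For a control value $a\in\R$, set
\begin{align*}
\D^a\xi&:=\xi_t+x\big(r+a(\mu_S-r)\big)\xi_x+\mu_Y\xi_y
+\tfrac12\sigma_S^2a^2x^2\xi_{xx}+\rho\sigma_S\sigma_Yax\,\xi_{xy}+\tfrac12\sigma_Y^2\xi_{yy},\\
\Db^a\xi&:=\D^a\xi+\sigma_Y\,(\partial_y\ln p^\yb)\,\big(\rho\sigma_Sax\,\xi_x+\sigma_Y\xi_y\big),\\
\Gamma^a\xi&:=(\sigma_Sax\,\xi_x)^2+(\sigma_Y\xi_y)^2 .
\end{align*}
A superscript $\pi$ means that $a=\pi(z)$ at the point $z$. Since $\D^ap^\yb=0$, the Leibniz rule gives
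\begin{equation}\label{eq:leibniz}
\D^a(p^\yb\xi)=p^\yb\,\Db^a\xi .
\end{equation}

\begin{definition}
A function $\xi$ on $[0,T]\times\X\times\Y$ is \emph{regular} if it is continuous, and $C^{1,2,2}$ for $t<T$. Given $\yb$, it belongs to $\Lb^2(\pi)$ if for each $z$ there is $\bar\delta\in(0,T-t)$ with
\begin{equation}\label{eq:L2}
\E^\yb_z\bigg[\sup_{0<\delta\le\bar\delta}\bigg|\frac1\delta\int_t^{t+\delta}\Db^\pi\xi(Z^\pi_s)\,ds\bigg|
+\int_t^{t+\bar\delta}\Gamma^\pi\xi(Z^\pi_s)\,ds\bigg]<\infty .
\end{equation}
\end{definition}

\begin{lemma}\label{lem}
Let $\xi$ be regular, $\yb\in\Y$ and $\pi\in\A$.
\begin{enumerate}
\item[(a)] If $\xi\in\Lb^2(\pi)$, then $\delta^{-1}\big(\E^\yb_z[\xi(Z^\pi_{t+\delta})]-\xi(z)\big)\to\Db^\pi\xi(z)$ as $\delta\downarrow0$.
\item[(b)] If $\Db^\ph\xi=0$ and $\E^\yb_z\int_t^T\Gamma^\ph\xi(Z^\ph_s)\,ds<\infty$, then $\xi(z)=\E^\yb_z[\xi(Z^\ph_T)]$. The same holds with $(\D,\E_z)$ in place of $(\Db,\E^\yb_z)$.
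\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} See Appendix~\ref{app:lemma}.

\subsection{Verification results}

Given functions $g^\yb$ with values in $u^\yb(\X)$, define
\[
G_\infty(z):=\int_\Y\varphi^\yb\big(g^\yb(z)\big)\,\nu_z(d\yb),\qquad
\Hb^a(z):=\int_\Y(\varphi^\yb)'\big(g^\yb(z)\big)\,\Db^ag^\yb(z)\,\nu_z(d\yb).
\]
The first formula also applies at $t=T$, where $\nu_z$ is the point mass at $y$.

\paragraph{The extended HJB system.} With $\A(z):=\{\pi(z):\pi\in\A\}$, the system reads
\begin{align}
0&=\sup_{a\in\A(z)}\big\{\D^aV(z)-\D^aG_\infty(z)+\Hb^a(z)\big\},\tag{S1}\label{S1}\\
0&=\Db^\ph g^\yb(z),\qquad\yb\in\Y,\tag{S2}\label{S2}\\
v(x)&=V(T,x,y),\tag{S3}\label{S3}\\
u^\yb(x)&=g^\yb(T,x,\yb),\qquad\yb\in\Y.\tag{S4}\label{S4}
\end{align}

\begin{theorem}[Verification theorem]\label{thm}
Assume the following.
\begin{enumerate}
\item[(C1)] A law $\ph\in\A$ attains the supremum in \eqref{S1}.
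\item[(C2)] The functions $V$, $G_\infty$ and $(g^\yb)_{\yb\in\Y}$ satisfy \eqref{S1}--\eqref{S4}.
\item[(C3)] These functions are regular.
\item[(C4)] $g^\yb\in\Lb^2(\pi)$ for all $\yb\in\Y$ and $\pi\in\A$.
\item[(C5)] For all $z$ and $\yb$,
\[
\E^\yb_z\int_t^T\Gamma^\ph g^\yb(Z^\ph_s)\,ds+\E_z\int_t^T\Gamma^\ph(V-G_\infty)(Z^\ph_s)\,ds<\infty .
\]
\item[(C6)] For each $z$ and $\pi\in\A$ there is $K\in L^1(\nu_z)$ such that, for all small $\delta>0$,
\[
q_\delta(\yb):=\frac{\varphi^\yb\big(\E^\yb_z[g^\yb(Z^\pi_{t+\delta})]\big)-\varphi^\yb\big(g^\yb(z)\big)}{\delta}\le K(\yb)
\qquad\text{for $\nu_z$-a.e.\ }\yb .
\]
\end{enumerate}
Then:
\begin{enumerate}
\item[(R1)] $g^\yb(z)=\E^\yb_z\big[u^{Y_T}(X^\ph_T)\big]=\E^\yb_z\big[u^\yb(X^\ph_T)\big]$ for all $z$ and $\yb$.
\item[(R2)] $J^\ph=G_\infty$.
\item[(R3)] $\ph$ is an equilibrium.
\item[(R4)] The equilibrium value function is $J^\ph=V=G_\infty$.
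\end{enumerate}
Conditions (C4) and (C6) are used only for the equilibrium property.
\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{app:theorem}.

\subsection{Relation to the original formulation}\label{sec:relation}

By the \emph{printed hypotheses} we mean those of Theorem 3.5 in DDHS. They are (C1)--(C4) with the following changes:
\begin{itemize}
\item $\A$ consists of all admissible laws;
\item all functions are $C^{1,2,2}$ up to time $T$, and $g^\yb(T,x,y)=u^\yb(x)$ for every $y$;
\item the expectation in \eqref{eq:L2} is $\E_z$, and the same bound, with $\D$ in place of $\Db$, is required of $V$ and $G_\infty$ for every admissible $\pi$.
\end{itemize}
The printed hypotheses imply our (C1)--(C4). Only the change of expectation in \eqref{eq:L2} needs an argument, which is given in Appendix~\ref{app:bounded}. The original proof also works with the conditional expectation.

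Conditions (C5) and (C6) are not printed, but each corresponds to a step in Appendix A.2 of DDHS. There, stochastic integrals over all of $[t,T]$ are given mean zero, and this is our only use of (C5). In the treatment of the increment called $\Delta_2$, a limit is moved inside the integral over $\yb$. We use (C6) only for one half of that interchange, namely $\limsup\int q_\delta\,d\nu_z\le\int\lim q_\delta\,d\nu_z$. Hence any other assumptions that justify these two steps of the original proof serve equally well in ours. The printed ones do not.

\begin{proposition}\label{prop:counter}
There are models, with $Y$ a Brownian motion and $\rho=0$, in which all printed hypotheses hold and, respectively,
\begin{enumerate}
\item[(a)] (C5) holds, but (R3) fails;
\item[(b)] (C6) holds, but (R1), (R2) and (R4) fail.
\end{enumerate}
\end{proposition}

\noindent\textit{Proof.} See Appendix~\ref{app:counter}.

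\medskip
In model (a), mean risk aversion is infinite and $\Hb^a=-\infty$ away from the maximizer. Both the printed hypotheses and Theorem~\ref{thm} allow this. \citet{CLWX} study that regime for static relative risk aversion and bounded perturbations, whereas our deviation is unbounded. We do not know whether (C6) can be dropped if finiteness of $\Hb^a$ is added to (C5) and the printed hypotheses.

Lastly, DDHS omit the condition $Y_T=\yb$ from the final expression in (R1). We read that expression under the conditioned dynamics, which is the version their proof addresses. With $\E_z$ in place of $\E^\yb_z$, it fails in the example of the next section.

\section{Application: state-dependent CRRA utility}\label{sec:application}

The added conditions can be checked directly. Take the specification of DDHS, Section 4: $\mu_Y$ and $\sigma_Y>0$ are constant, $v=\ln$, and $u^\yb$ is the CRRA utility with coefficient $e^\yb$ (logarithmic at $\yb=0$). Put
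\[
\lambda:=\frac{\mu_S-r}{\sigma_S},\quad \tau:=T-t,\quad
\beta:=\frac{\yb-y-\mu_Y\tau}{\sigma_Y},\quad
c^\yb(z):=x\,e^{(r+\lambda^2/2)\tau+\lambda\beta}.
\]

\begin{proposition}\label{prop:crra}
Let $\rho=1$ and let $\A$ be the set of bounded admissible laws. Then (C1)--(C6) hold for
\[
\ph=\lambda/\sigma_S,\qquad g^\yb=u^\yb(c^\yb),\qquad V=G_\infty=\ln x+(r+\lambda^2/2)\tau .
\]
In particular, $\ph$ is an equilibrium in $\A$.
\end{proposition}

\noindent\textit{Proof.} See Appendix~\ref{app:crra}.

\medskip
Under this strategy $Y_T$ determines terminal wealth, so only the aggregator affects the allocation. For $\lambda\ne0$, the function $g^\yb$ depends on $y$, while the unconditional expectation $\E_z[u^\yb(X^\ph_T)]$ does not. The example also uses our weaker form of \eqref{S4}, since $g^\yb(T,x,y)=u^\yb(x)$ then holds only at $y=\yb$.

\section{Conclusion}\label{sec:conclusion}

Verification under dynamic preference uncertainty reduces to identity \eqref{eq:leibniz} and one difference quotient per preference state. No integrability of the value function along deviations is needed. On the other hand, the conditions that control the approach to the horizon and the aggregation over preference states cannot simply be omitted.

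\appendix
\section*{Appendices}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem}}\label{app:lemma}

Put $A_s:=\int_t^s\Db^\pi\xi(Z^\pi_{s'})\,ds'$ and $M_s:=\xi(Z^\pi_s)-A_s$. By It\^o's formula and \eqref{eq:leibniz}, the drift of $p^\yb(s,Y_s)M_s$ under $\PP_z$ is
\[
\D^\pi(p^\yb\xi)-p^\yb\,\Db^\pi\xi-A_s\,\D^\pi p^\yb=0 .
\]
So $LM$ is a $\PP_z$-local martingale, and by \eqref{eq:bayes} $M$ is a $\PP^\yb_z$-local martingale on $[t,T)$. Its quadratic variation is the same under both measures and is at most $2\int_t^{\cdot}\Gamma^\pi\xi(Z^\pi_s)\,ds$.

\smallskip\noindent
(a) By \eqref{eq:L2}, $M$ is a martingale on $[t,t+\bar\delta]$, so the quotient equals $\E^\yb_z[A_{t+\delta}/\delta]$. By continuity $A_{t+\delta}/\delta\to\Db^\pi\xi(z)$ a.s., and by \eqref{eq:L2} the convergence is dominated.

\smallskip\noindent
(b) Here $M=\xi(Z^\ph)$ is an $L^2$-bounded martingale on $[t,T)$, and its limit is $\xi(Z^\ph_T)$. For the unconditional version, replace $p^\yb$ by $1$. \qed

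\subsection{Proof of Theorem \ref{thm}}\label{app:theorem}

\textit{Proof of (R1) and (R2).} By \eqref{S2} and (C5), Lemma~\ref{lem}(b) applies to $g^\yb$. With \eqref{S4} this gives (R1). Substituting (R1) in \eqref{eq:J} gives (R2).

\medskip\noindent
\textit{Proof of the identity in (R4).} By \eqref{S2}, $\Hb^\ph=0$. Hence \eqref{S1} and (C1) give $\D^\ph(V-G_\infty)=0$. By \eqref{S3} and \eqref{S4}, $V-G_\infty$ vanishes at time $T$. By (C5) and Lemma~\ref{lem}(b), $V=G_\infty$. Thus \eqref{S1} says that $\Hb^\pi\le0$ for all $\pi\in\A$.

\medskip\noindent
\textit{Proof of (R3).} Fix $z$ and $\pi\in\A$. The Markov property at time $t+\delta$ and (R1) give
\[
\E^\yb_z\big[u^\yb(X^{\pi_\delta}_T)\big]=\E^\yb_z\big[g^\yb(Z^\pi_{t+\delta})\big].
\]
By (C4), Lemma~\ref{lem}(a) and the chain rule, $q_\delta(\yb)\to(\varphi^\yb)'(g^\yb(z))\,\Db^\pi g^\yb(z)$ for each $\yb$. By (C6), Fatou's lemma applies to $K-q_\delta\ge0$. Together with (R2), it yields
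\[
\limsup_{\delta\downarrow0}\frac{J^{\pi_\delta}(z)-J^\ph(z)}{\delta}
=\limsup_{\delta\downarrow0}\int_\Y q_\delta\,d\nu_z\le\Hb^\pi(z)\le0 .
\]
This proves (R3) and completes (R4). \qed

\subsection{Proof of Proposition \ref{prop:crra}}\label{app:crra}

Let $\pi\in\A$, $\varepsilon:=\sigma_S\pi-\lambda$ and $c_s:=c^\yb(Z^\pi_s)$. Along the path $d\beta=-dB^1$, and It\^o's formula gives $dc_s=c_s\varepsilon(Z^\pi_s)\,dB^1_s$. Since $\sigma_Y\partial_y\ln p^\yb=\beta/\tau$, we obtain
\[
(\varphi^\yb)'(g^\yb)\,\Db^\pi g^\yb=\varepsilon\beta/\tau-\tfrac12e^\yb\varepsilon^2 .
\]
Under $\nu_z$, $\beta$ is $N(0,\tau)$. So $G_\infty$ is as stated, $\Hb^\pi=-\frac12\varepsilon^2\,\E_z[e^{Y_T}]$, and (C1)--(C3) hold.

As $\varepsilon$ is bounded, the suprema of $c_s$, $1/c_s$ and $|\beta|$ along the path have all moments under $\PP_z$. Moreover $L$ is bounded on $[t,t+\tau/2]$. This gives (C4). Under $\ph$, $c_s$ is constant, hence so is $\Gamma^\ph g^\yb=2\lambda^2\big(c_s\,(u^\yb)'(c_s)\big)^2$. This gives (C5).

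For (C6), the inequalities of Jensen and Cauchy--Schwarz give
\[
\delta q_\delta\le\ln\E_z\big[L_{t+\delta}\,c_{t+\delta}/c_t\big]
\le\tfrac12\ln\E_z[L_{t+\delta}^2]+\tfrac12\|\varepsilon\|_\infty^2\,\delta .
\]
A Gaussian integral shows that
\[
\E_z[L_{t+\delta}^2]=\Big(1-\frac{\delta^2}{\tau^2}\Big)^{-1/2}\exp\Big(\frac{\beta^2\delta}{\tau(\tau+\delta)}\Big).
\]
Hence $q_\delta\le C(1+\beta^2)$ for $\delta\le\tau/2$, with $C$ independent of $\delta$ and $\yb$. \qed

\section{The printed hypotheses}

Nothing in this appendix is used in the proof of Theorem~\ref{thm}.

\subsection{The printed form of (C4) implies ours}\label{app:bounded}

By \eqref{eq:bayes}, it suffices to show that $p^\yb$ is bounded on $[0,T']\times\Y$ for each $T'<T$. Let $y\ge\yb$ and $I=(\yb-h,\yb)$. Start independent copies of $Y$ at time $s$ from $\yb$ and from $y$. If the first ends above $\yb$ and the second in $I$, they have met. The path that switches from the first to the second at their first meeting has the law of the first, by the strong Markov property. Therefore
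\[
\PP_{s,\yb}(Y_T>\yb)\,\PP_{s,y}(Y_T\in I)\le\PP_{s,\yb}(Y_T\in I).
\]
Dividing by $h$ and letting $h\downarrow0$ gives $p^\yb(s,y)\le p^\yb(s,\yb)/\PP_{s,\yb}(Y_T>\yb)$. The right side is bounded for $s\le T'$, since $p$ is positive and continuous. The case $y\le\yb$ is symmetric. \qed

\subsection{Proof of Proposition \ref{prop:counter}}\label{app:counter}

In both models $\Y=\R$, $dY=dB^1$, $\rho=r=0$, $\sigma_S=1$ and $\ph=0$. By \eqref{eq:bayes}, $B^2$ remains a Brownian motion independent of $Y$ under $\PP^\yb_z$. The operators $\D^a$ and $\Db^a$ agree on functions of $x$ alone.

We must check the printed form of \eqref{eq:L2} for every admissible $\pi$. Let $\eta$ be the exit time of $Z^\pi$ from a compact neighbourhood $U$ of $z$ in $[0,T)\times\X\times\R$. The coefficients are bounded on $U$, so the Burkholder--Davis--Gundy (BDG) inequality gives $\PP_z(\eta-t\le\delta)=O(\delta^m)$ for every $m$. Thus $1/(\eta-t)$ has all moments. For continuous $f$,
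\begin{equation}\label{eq:max}
\sup_{0<\delta\le\bar\delta}\frac1\delta\int_t^{t+\delta}|f(Z^\pi_s)|\,ds
\le\max_U|f|+\frac1{\eta-t}\int_{\eta\wedge(t+\bar\delta)}^{t+\bar\delta}|f(Z^\pi_s)|\,ds .
\end{equation}

\medskip\noindent
\textbf{Model (a).} Let $T=\mu_S=1$, $v(x)=-e^{-x}$ and $u^\yb(x)=-e^{-\gamma(\yb)x}$. Put $\gamma(\yb)=1/\yb$ for $\yb>0$. For $\yb\le0$, the value $\gamma(\yb)\in(0,1]$ is chosen below. Take $g^\yb=u^\yb(x)$ and $V=G_\infty=v(x)$. Then
\[
\Hb^a(z)=v'(x)\int_\R\big(ax-\tfrac12a^2x^2\gamma(\yb)\big)\,\nu_z(d\yb)
\]
equals $0$ for $a=0$ and $-\infty$ otherwise. So the printed (C1)--(C3) hold. The integrands in (C5) vanish.

\smallskip\noindent
\textit{The printed (C4).} Fix an admissible $\pi$ and a constant $\gamma>0$. Put $\xi(x)=e^{-\gamma x}$, $N=\xi(X^\pi)\in(0,1)$ and $\theta=\gamma X^\pi\pi(Z^\pi)$. The drift of $N$ is $N(\theta^2/2-\theta)\ge N\theta^2/4-1$. By localization,
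\[
\E_z\bigg[\int_{\eta'}^1N_s\theta_s^2\,ds\,\bigg|\,\F_{\eta'}\bigg]\le8\qquad\text{for }\eta'\in\{t,\eta\}.
\]
Along the path, $\Gamma^\pi\xi\le N\theta^2$ and $|\D^\pi\xi|\le N\theta^2+1$. With \eqref{eq:max}, this proves the printed (C4) for $V$, $G_\infty$ and every $g^\yb$.

\smallskip\noindent
\textit{A profitable deviation.} Let $z=(0,1,0)$ and $\pi(y)=((y-1)^+)^4$. This law is admissible, since the wealth equation is linear and $v$ is bounded. We have $X^{\pi_\delta}_T=X^\pi_\delta$, whose certainty equivalent in state $\yb$ is
\[
c_\delta(\yb)=-\gamma^{-1}\ln\E^\yb_z\big[e^{-\gamma X^\pi_\delta}\big],\qquad\gamma=\gamma(\yb).
\]

We first bound the losses. Let $\delta\le1/4$ and $b(\yb):=\PP^\yb_z(\max_{s\le\delta}Y_s\ge1)$, so that $\int b\,d\nu_z\le e^{-1/(2\delta)}$. Wealth stays at $1$ until $Y$ reaches $1$. Hence
\[
\E^\yb_z\big[e^{-\gamma X^\pi_\delta}\big]\le e^{-\gamma}\big(1+b\,(e^\gamma-1)\big),
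\qquad\text{and so}\qquad c_\delta\ge1-b\,e^\gamma .
\]
Outside the interval $(0,4\delta)$ we have $\gamma\le1/(4\delta)$. Since $v$ is increasing and $1$-Lipschitz with values in $(-1,0)$,
\begin{equation}\label{eq:loss}
\int_\R\big(v(1)-v(c_\delta)\big)^+d\nu_z\le4\delta+e^{-1/(4\delta)}\le8\delta .
\end{equation}

We turn to the gains. Under $\PP^\yb_z$ the average $\overline Y:=\delta^{-1}\int_0^\delta Y_s\,ds$ is a nondegenerate Gaussian variable. Conditioning on $Y$ and using the convexity of $\pi$, we get
\[
\E^\yb_z[X^\pi_\delta]=\E^\yb_z\Big[e^{\int_0^\delta\pi(Y_s)\,ds}\Big]\ge\E^\yb_z\big[e^{\delta\pi(\overline Y)}\big]=\infty .
\]
The certainty equivalent is at least $\E^\yb_z[(1-e^{-\gamma X^\pi_\delta})/\gamma]$, so it tends to infinity as $\gamma\downarrow0$.

For $n\ge2$ put $\delta_n=n^{-3}$ and $I_n=[-\frac1n,-\frac1{n+1})$. For $\yb\in I_n$, set $\gamma(\yb)=1/k$, where $k$ is the least positive integer that makes $c_{\delta_n}(\yb)\ge2$. This choice is measurable. Set $\gamma=1$ on the rest of $(-\infty,0]$. As $\nu_z(I_n)$ is of order $n^{-2}$, \eqref{eq:loss} gives
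\[
\frac{J^{\pi_{\delta_n}}(z)-J^\ph(z)}{\delta_n}\ge\big(v(2)-v(1)\big)\,n^3\,\nu_z(I_n)-8\longrightarrow\infty .
\]
Thus (R3) fails.

\bigskip\noindent
\textbf{Model (b).} We write $\uppi$ for the circle constant. Let $C_R$ be the oriented boundary of the half-strip $\{\operatorname{Re}\zeta>R,\ |\operatorname{Im}\zeta|<\uppi\}$, and set
\[
\kappa(s,y):=\frac1{i\sqrt s}\int_{C_R}\exp\Big(e^\zeta-\frac{(y-\zeta)^2}{2s}\Big)\,d\zeta,\qquad s>0 .
\]
On the horizontal sides $e^\zeta=-e^{\operatorname{Re}\zeta}$, so the integral converges and may be differentiated. The function $\kappa$ is real by symmetry, is independent of $R$ by Cauchy's theorem, and solves $\kappa_s=\frac12\kappa_{yy}$.

On $C_R$ we have $\operatorname{Re}\big((y-\zeta)^2\big)\ge(y-\operatorname{Re}\zeta)^2-\uppi^2$. Hence $\kappa$ and $\kappa_y$ are bounded on $[s_0,1]\times\R$ for each $s_0>0$. Taking $R\ge y+4$ shows that $\kappa$ and all its derivatives tend to $0$ as $s\downarrow0$, locally uniformly in $y$. Finally $\kappa\not\equiv0$, because
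\[
\int_\R\kappa(s,y)\,dy=\frac{\sqrt{2\uppi}}{i}\int_{C_R}\exp(e^\zeta)\,d\zeta=\pm(2\uppi)^{3/2}.
\]
Here the horizontal sides cancel, and the vertical side is evaluated by the mean value property.

Let $T=2$, $\mu_S=0$ and $v=\ln$. Let $u^\yb$ be the CRRA utility with coefficient $\gamma(\yb)=\max\{1,\yb\}$, so that $u^\yb=\ln$ for $\yb\le1$. Put $w(t,y)=\kappa(1-t,y)$ and $k^\yb=\mathbf 1_{[0,1]}(\yb)\,w/p^\yb$ for $t<1$, and extend both by $0$ to $t\ge1$. These functions are smooth and $\D^aw=0$, so $\Db^ak^\yb=0$ by \eqref{eq:leibniz}. Take
\[
g^\yb=u^\yb(x)+k^\yb(t,y),\qquad V=G_\infty=\ln x+w(t,y).
\]
Then $\Hb^a=-\frac12a^2\,\E_z[\gamma(Y_T)]$, and the printed (C1)--(C3) hold. But $X^\ph_T=x$ and $J^\ph=\ln x$, so (R1), (R2) and (R4) fail.

\smallskip\noindent
\textit{The printed (C4).} Fix $z$ and an admissible $\pi$, and write $X=X^\pi$. Choose $\bar\delta<(T-t)/3$, with $t+\bar\delta<1$ if $t<1$. On $[t,t+\bar\delta]$, the functions $w$ and $w_y$ are bounded. By the Gaussian form of $p^\yb$, the variables $1/L_s$ and $\partial_yk^\yb(s,Y_s)$ are bounded in $L^2(\PP_z)$ there. It remains to treat the functions $u^\yb(x)$, which include $\ln x$.

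Since $J^\pi(z)$ is finite, $\E^\yb_z[X_T^{1-\yb}]<\infty$ for almost every $\yb>2$. Under $\PP^\yb_z$, $X$ is a positive supermartingale, so $X_s^{-1}\le\E^\yb_z[X_T^{-1}\mid\F_s]$. By Doob's inequality, $\Lambda:=\sup_{s\le t+\bar\delta}X_s^{-1}$ lies in $L^{\yb-1}(\PP^\yb_z)$. Given $m>0$, choose such a $\yb>2m+1$. Then
\[
\E_z[\Lambda^m]\le\E^\yb_z[\Lambda^{2m}]^{1/2}\,\E_z[1/L_{t+\bar\delta}]^{1/2}<\infty .
\]
Also $\PP_z(\sup_sX_s\ge a)\le x/a$. So $\sup_{s\le t+\bar\delta}|\ln X_s|$ has all moments under $\PP_z$. Next,
\[
Q_s:=\int_t^s\pi^2\,ds'=2\int_t^s\pi\,dB^2-2\ln(X_s/x).
\]
Stop $Q$ at time $t+\bar\delta$ or when it reaches $n$, whichever comes first. For $m\geq 1$, BDG gives $\|Q\|_m\le C_m(\|Q\|_m^{1/2}+1)$ for the stopped value, uniformly in $n$. Hence $Q_{t+\bar\delta}$ has all moments. Along the path, with $\gamma=\gamma(\yb)\ge1$,
\[
\Gamma^\pi u^\yb\le\Lambda^{2(\gamma-1)}\pi^2,\qquad|\D^\pi u^\yb|\le\tfrac12\gamma\Lambda^{\gamma-1}\pi^2 .
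\]
H\"older's inequality and \eqref{eq:max} now give the printed (C4).

\smallskip\noindent
\textit{Condition (C6).} Let $\delta\le\bar\delta$. Jensen's inequality gives $\E^\yb_z[u^\yb(X_{t+\delta})]\le u^\yb(x)$. Since $w(s,Y_s)$ is a bounded $\PP_z$-martingale on $[t,t+\bar\delta]$, \eqref{eq:bayes} gives $\E^\yb_z[k^\yb(t+\delta,Y_{t+\delta})]=k^\yb(t,y)$. So (C6) holds with $K=0$. \qed

\end{document}
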